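\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\w}{\omega}

\title{Limits of state-independent spike-triggered conditioning in a correlation-based model of a bidirectional brain-computer interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Lajoie et al., the best delay for spike-triggered conditioning depends on the statistics of cortical activity. How well can one protocol do when these statistics are unknown? We study the group-averaged linear model and measure efficacy by the change in the balance of potentiating and depressing spike pairs at fixed weights. If the input spectrum lies in a band with a fixed upper edge and edge ratio $K$, a fixed delay guarantees only a fraction $O(1/K)$ of the state-tuned efficacy. If the upper edge is low enough, the best random delay guarantees $(1+\beta+o(1))\pi/(2\ln K)$, where $\beta<1$ is the gain of the loop closed by the interface. For $\beta=0$ and $K=2n-1$, the optimum in the limit of slow activity is exactly the reciprocal of the Lebesgue constant of $n$-point Chebyshev interpolation. For unrestricted activity we find a sharp latency threshold, assuming the published kernels and no path from the stimulated group to the recorded one. If the latency is at most the axonal minus the dendritic delay, an explicit random delay potentiates in every fluctuating state. If it is longer, every fading-memory device reading Poisson spikes, linear or not, either depresses in some state or has a mean output independent of its input.
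\end{abstract}

\section{Introduction}

A bidirectional brain-computer interface (BBCI) can strengthen a cortical pathway by stimulating its target shortly after each spike recorded at its source~\cite{jackson}. Lajoie, Krouchev, Kalaska, Fairhall and Fetz~\cite{lajoie} explained this with a recurrent network subject to spike-timing-dependent plasticity (STDP). They found that the best delay moves with the width of the input correlations, and proposed adapting stimulation to the cortical state. An implant runs for days, through movement, rest and sleep. It is therefore useful to know how much is lost by ignoring the state, and whether a better protocol could make adaptation unnecessary.

\medskip
Several ingredients of this problem are known. Averaged STDP is a linear functional of spike correlations, which are explicit in linear Poisson networks~\cite{kempter,gilson,burak}. For a rhythmic input, its sign oscillates with delay or phase~\cite{kerr,luz}. Experiments show that the sign of conditioning depends on conduction time~\cite{nishimura} and on the phase of beta oscillations~\cite{zanos}. Later models have reproduced several conditioning protocols with integrate-and-fire neurons~\cite{shupe} and mapped the effects of time-shifted stimuli~\cite{madadi}. The closest idea to ours is that random timing makes open-loop desynchronizing stimulation less sensitive to its parameters~\cite{kromer}. These studies evaluate particular protocols. We know of no earlier bound that covers all delay distributions, or all devices, over a class of cortical states.

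\medskip
We prove such bounds in the group-averaged model of~\cite{lajoie}, with efficacy measured at fixed weights. Our findings are as follows.
\begin{enumerate}
\item For slow activity with odd frequency ratio $K$, and no return path from the stimulated to the recorded group, we find the best state-independent delay law and its exact value. With a return path, the same formula holds up to explicit factors.
\item In every stable recurrent network, on bands with a sufficiently low upper edge, randomizing the delay improves the guarantee from $O(1/K)$ to order $1/\ln K$. We determine the optimal constant.
\item With the published kernels and a short enough latency, drawing the delay from the potentiating lobe of the STDP window potentiates in every state. This holds if there is no return path or if all weights are small.
\item Without a return path, that latency condition is necessary, even for nonlinear devices with fading memory.
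\end{enumerate}

\section{Results}

The network has a recorded group $a$, a stimulated group $b$ and a control group $c$. Each recorded spike triggers a stimulus with probability $q\in(0,1]$, after a delay drawn independently from a law $\mu$. We call $\mu$ \emph{admissible} if it is supported in $[\ell,\infty)$, where $\ell\ge0$ is the latency of the device. The protocol of~\cite{lajoie} has $q=1$ and a point mass for $\mu$.

Let $J\ge0$ be the $3\times3$ matrix of summed weights, with $J_{ba}$ the weight from $a$ to $b$. We always assume stability: $J$ has spectral radius below one, and the \emph{loop gain}
\[
\beta=q\,[(I-J)^{-1}]_{ab}
\]
is below one. We have $\beta=0$ exactly when no path leads from $b$ to $a$.

As in the analysis of correlation width in~\cite{lajoie}, the external commands to the three groups have mutually uncorrelated fluctuations with a common covariance $\int\cos(\w u)\,dS(\w)$. A \emph{state} is a finite, positive, nonzero measure $S$ on $(0,\infty)$. A unit point mass is called a \emph{rhythm}.

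Let $P$ and $D$ be the rates of $a$-to-$b$ spike pairs weighted by the potentiating and depressing lobes $w_+$ and $w_-$ of the STDP window, each normalized to unit area. With $\dag$ marking stimulation and $J$ held fixed, the \emph{efficacy} is
\[
E(\mu,S)=(P-D)^\dag-(P-D).
\]
When the $a$-to-$b$ weight is at its equilibrium for flat correlations, $E$ is a fixed positive multiple of the change in its drift. We say that $\mu$ potentiates if $E>0$ and depresses if $E<0$.

A protocol tuned to the state achieves $E^*(S)=\sup_\mu E(\mu,S)$, the supremum being over admissible laws. Fix a band $[\w_1,\Omega]$ with ratio $K=\Omega/\w_1$. The best state-independent guarantee is
\[
V=\sup\bigl\{\rho\ge0:\ \exists\,\mu\text{ admissible with }E(\mu,S)\ge\rho E^*(S)\text{ for all $S$ on }[\w_1,\Omega]\bigr\},
\]
with $\sup\emptyset=0$. We define $V_{\rm fix}$ in the same way, with $\mu$ restricted to point masses.

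Sections~\ref{s:slow} and~\ref{s:log} allow any latency, and any probability densities $w_\pm$ on $(0,\infty)$ with exponential tails. All proofs are in \emph{Methods}.

\subsection{The exact guarantee for slow activity}\label{s:slow}

For $n\ge2$ and $j=1,\dots,n$, put
\begin{equation}\label{weights}
x_j=\frac{(2j-1)\pi}{2n},\qquad
\Lambda_n=\frac1n\sum_{j=1}^n\frac1{\sin x_j},\qquad
p_j=\frac{2}{\pi n}\left(\frac{\pi-x_j}{\sin x_j}+\frac{\cos x_j}{\cos x_1}\right).
\end{equation}
The number $\Lambda_n=\frac2\pi\ln n+0.9625\ldots+o(1)$ is the Lebesgue constant of interpolation at $n$ Chebyshev nodes~\cite{rivlin}.

\begin{theorem}\label{t:slow}
There are $C,\Omega_0>0$, independent of $n$, such that for $K=2n-1\ge3$ and $\Omega\le\Omega_0$,
\[
\frac{1-\beta}{1+\beta}\,\frac1{\Lambda_n}-C\Omega\ \le\ V\ \le\ \frac{1+\beta}{\Lambda_n}+C\Omega .
\]
The lower bound is achieved by using the delay $\ell+x_j/\w_1$ with probability $p_j/\Lambda_n$. In particular, if $\beta=0$, then $V\to1/\Lambda_n$ as $\Omega\to0$.
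\end{theorem}

In the same limit with $\beta=0$, a fixed delay guarantees $\sin(\pi/(K+1))$. For $K=9$, randomization raises the guarantee from $31\%$ to $50\%$. For $K=99$ it raises it from $3.1\%$ to $29\%$.

For weak correlations the theorem also applies to the equilibrium shift, which is the quantity plotted in~\cite{lajoie}.

\begin{corollary}\label{c:eq}
Let all nine mean weights be plastic, and replace $S$ by $\zeta S$. Suppose that, as $\zeta\to0$, the equilibria without and with stimulation tend to stable matrices independent of $\mu$ and $S$, the second with loop gain $\beta<1$. Then Theorem~\ref{t:slow} holds with $E$ replaced by $\lim_{\zeta\to0}(J^\dag_{ba}-J_{ba})/\zeta$.
\end{corollary}

This is finding 1: \emph{for slow activity without a return path, knowing the state is worth exactly a factor $\Lambda_n$ in the worst case.}

\subsection{A logarithmic law in recurrent networks}\label{s:log}

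We now fix the upper edge and widen the band. Call $\Omega$ \emph{safe} if, for some $c_0>0$, an admissible law with finite mean has low-dose efficacy $\lim_{q\to0}E/q\ge c_0\w^2$ in every rhythm $\w\in(0,\Omega]$.

\begin{theorem}\label{t:log}
Fix $\Omega$ and let $K\to\infty$. Then
\[
V_{\rm fix}=O(1/K),\qquad V\le(1+\beta+o(1))\,\frac{\pi}{2\ln K}.
\]
The second bound is an equality if $\Omega$ is safe. Every sufficiently small $\Omega$ is safe.
\end{theorem}

The logarithmic loss does not require oscillations. It already occurs for the Gaussian correlograms used in~\cite{lajoie}.

\begin{proposition}\label{p:gauss}
Define $V_G$ like $V$, using only the covariances $e^{-u^2/2\sigma^2}$ with $\sigma\in[\sigma_1,K\sigma_1]$. If $K\to\infty$ and $\sigma_1/\ln K\to\infty$, then
\[
1-\beta-o(1)\ \le\ \frac{V_G\ln K}{\sqrt{\pi e/2}}\ \le\ \frac1{1-\beta}+o(1).
\]
\end{proposition}

This is finding 2: \emph{no delay law keeps a constant share of the tuned efficacy over many timescales, but below a safe frequency the loss need only be logarithmic.}

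\subsection{One protocol that potentiates in every state}

From here on we use the kernels and delays of~\cite{lajoie}, listed in \emph{Methods}. The axonal delay exceeds the dendritic delay by $d_0=1$ ms.

Fast rhythms can reverse the effect of a fixed delay. If $b$ has no outgoing connections, Equation~\eqref{f} below shows that the $20$ ms delay used in~\cite{lajoie} depresses for rhythms between about $27$ and $58$ Hz. This range overlaps oscillations recorded in sensorimotor cortex~\cite{murthy}. Consider instead the \emph{matched law} $\mu_*$ with density $w_+(t-d_0)$, whose mean delay is $18$ ms.

\begin{theorem}\label{t:match}
Let $\ell\le d_0$. Suppose that $\beta=0$, or that every entry of $J$ is at most $0.05$. Then $E(\mu_*,S)>0$ for every state $S$. Moreover every $\Omega$ is safe, so the equality in Theorem~\ref{t:log} holds for every upper edge.
\end{theorem}

The second case includes the fully recurrent equilibrium of~\cite{lajoie} for flat correlations, where every entry is about $0.032$.

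This is finding 3: \emph{in these networks, a fast device can potentiate in every state without measuring the state.}

\subsection{A sharp latency threshold}

We finally allow arbitrary processing of the recorded spikes. A \emph{device} observes finitely many neurons of $a$, which fire as independent Poisson processes with rate $\lambda_a(t)$. Its stimulation intensity at time $t$ is a time-invariant measurable function of the spikes before $t-\ell$, with finite variance at the constant baseline rate $\lambda_0>0$.

Let $\Psi[\lambda_a](t)$ be the mean of this intensity, for bounded, continuous, positive $\lambda_a$. The device has \emph{fading memory} (cf.~\cite{boyd}) if, on each uniformly bounded set of such histories, $\Psi[\,\cdot\,](0)$ is bounded and is continuous under locally uniform convergence. The matched protocol qualifies. So does any bounded function of a finite stretch of the recording, such as a burst detector or a phase estimator with bounded output intensity.

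\begin{theorem}\label{t:late}
Let $\beta=0$ and $L=\ell-d_0>0$.
\begin{enumerate}
\item[(i)] Every admissible law depresses in some rhythm $\w<3\pi/L$. For fixed $\Omega\ge3\pi/L$, we have $V=O(K^{-3})$.
\item[(ii)] For every fading-memory device, either $\Psi$ is constant, or the efficacy is negative for some periodic modulation of the command to $a$, the other commands being constant. The modulation can be taken arbitrarily small.
\end{enumerate}
\end{theorem}

A device with constant $\Psi$ has zero efficacy. Together with Theorem~\ref{t:match}, this gives finding 4: \emph{without a return path, a fading-memory device that sometimes potentiates and never depresses exists if and only if $\ell\le d_0$.}

\section{Discussion}

\subsection{Summary}

The sensitivity to cortical state found in~\cite{lajoie} is due in large part to the use of a single delay. Random delays remove all but a logarithmic loss on safe bands, and no delay law does better. The model suggests two experimental tests.
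\begin{enumerate}
\item During rhythms near $40$ Hz at weakly coupled sites, a fixed $20$ ms delay and the matched law should have effects of opposite sign, despite equal doses and similar mean delays.
\item State-independent conditioning should be easier on pathways with long conduction times, because the latency enters through $\ell-d_0$.
\end{enumerate}

\subsection{Limitations and future steps}

The results concern a linear, excitatory, group-averaged model with pair-based STDP. Apart from Corollary~\ref{c:eq}, they describe fixed weights and do not follow the later course of conditioning. Theorem~\ref{t:match} does not cover networks that have both strong within-group weights and a return path, as in the spiking simulations of~\cite{lajoie}. Theorems~\ref{t:slow} and~\ref{t:log} do cover such networks when they are stable.

The quantitative bounds apply to delay laws. Theorem~\ref{t:late}(ii) gives only a sign, and an adaptive device with long memory may make the depression very small. We have not determined the slow limit of $V$ at finite $K$ when $\beta>0$. We do not claim that the constant $3\pi$ or the exponent $3$ is optimal.

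\section{Methods}

\subsection{Model}

Times are in milliseconds. The group rates obey
\begin{equation}\label{model}
\lambda^\dag=\nu+J\,(\epsilon*\lambda^\dag)+q\,e_b\,(\mu*\lambda^\dag_a).
\end{equation}
Here $\nu$ is the vector of commands, which have positive means, and $e_b$ is the coordinate vector of $b$. The filter $\epsilon$ is the exponential density with time constant $\tau=5$, delayed by $d^a=3$. This is the large-population form of the model in~\cite{lajoie}, in which the recorded neuron's own synapses contribute negligibly to the group average. We keep the synaptic filter and all orders in $J$.

The dendritic delay is $d^d=2$. A spike pair reaches the synapse with lag $s=t_{\rm post}-t_{\rm pre}-d_0$, where $d_0=d^a-d^d$. (We follow the spike-level update rule of~\cite{lajoie}; the averaged formula printed there has the opposite sign for $d^a$.) The lobes are $w_\pm(s)=s\,e^{-s/\tau_\pm}/\tau_\pm^2$ for $s>0$, with $\tau_+=8.5$ and $\tau_-=17$. With brackets denoting stationary averages,
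\begin{align*}
P&=\int_0^\infty w_+(s)\,\langle\lambda_b(t)\lambda_a(t-d_0-s)\rangle\,ds,\\
D&=\int_0^\infty w_-(s)\,\langle\lambda_b(t)\lambda_a(t-d_0+s)\rangle\,ds.
\end{align*}

Let $y$ be $J_{ba}$ as a fraction of its maximum, which is $0.6$. Its drift is proportional to $A^+\tau_+(1-y)^\gamma P-A^-\tau_-y^\gamma D$, with $A^+=30$, $A^-=20$ and $\gamma=0.1$. Every equilibrium therefore satisfies
\begin{equation}\label{equil}
\left(\frac{y}{1-y}\right)^{\gamma}=\frac34\,\frac PD .
\end{equation}
Flat correlations give $P=D$ and a weight $J_0\approx0.032$. At that weight the drift is a positive multiple of $P-D$.

\subsection{Theory}

\subsubsection{Efficacy in the frequency domain}

Write $\tilde\mu(\w)=\int e^{i\w t}\mu(dt)$, and likewise for other kernels. Let
\[
G=(I-\tilde\epsilon J)^{-1},\qquad \Sigma=GG^*,\qquad w(t)=w_+(t-d_0)-w_-(d_0-t).
\]
Each entry of $G$ is the transform of a finite positive measure on $[0,\infty)$, which we denote by the same symbol in convolutions. We have $\tilde w=i\w m\,k(\w)$, where $m$ is the sum of the means of $w_\pm$. The function $k$ is smooth, with $k(0)=1$ and $|k|\le1$. For the published window,
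\begin{equation}\label{k}
k(\w)=\frac{e^{i\w d_0}(1+i\w\tau_0)}{(1-i\w\tau_+)^2(1+i\w\tau_-)^2},\qquad \tau_0=\frac{\tau_--\tau_+}2=4.25 .
\end{equation}
Mean rates do not contribute to $P-D=\langle\lambda_b\,(w*\lambda_a)\rangle$, because $\tilde w(0)=0$. Hence
\begin{equation}\label{pd}
P-D=m\int\w\,\Im[\bar k\,\Sigma_{ba}]\,dS .
\end{equation}

Put $z=\tilde\mu(\w)$ and $\Delta=1-qzG_{ab}$, so that $|\Delta|\ge1-\beta$. Stimulation is a rank-one change in Equation~\eqref{model}. It replaces row $a$ of $G$ by $G_{a\cdot}/\Delta$ and row $b$ by $G_{b\cdot}+qzG_{bb}G_{a\cdot}/\Delta$. Substitution in~\eqref{pd} gives
\begin{equation}\label{f}
E=q\Gamma m\int\w\,f(\w,\tilde\mu(\w))\,dS,\qquad
f(\w,z)=\frac{\Im\bigl[\bar k\,\bigl(G_{bb}\Sigma_{aa}\,z+\Sigma_{ba}\bar G_{ab}\,\bar z\,\Delta\bigr)\bigr]}{\Gamma\,|\Delta|^2},
\end{equation}
where $\Gamma=(G_{bb}\Sigma_{aa}-G_{ab}\Sigma_{ba})(0)$.

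This constant is positive. Let $G^\circ$ be the inverse of $I-J$ with row and column $b$ deleted, so that $G^\circ\ge I$ entrywise. At $\w=0$, the Schur complement formula gives $G^\circ_{aj}=G_{aj}-G_{ab}G_{bj}/G_{bb}$ for $j\neq b$. Thus $\Gamma=G_{bb}\sum_{j\ne b}G_{aj}G^\circ_{aj}\ge1$.

The function $f$ is smooth and bounded for real $\w$ and $|z|\le1$, and it vanishes at $z=0$. Therefore
\begin{equation}\label{f0}
f(\w,z)=f_0(z)+\w R(\w,z),\qquad f_0(z)=\frac{\Im z}{|1-\beta z|^2}=\Im\frac{z}{1-\beta z},
\end{equation}
where $R$ is smooth and bounded and $R(\w,0)=0$. Expanding the last fraction gives
\begin{equation}\label{kappa}
f_0(\tilde\mu(\w))=\int\sin(\w t)\,\kappa(dt),\qquad \kappa=\sum_{j\ge1}\beta^{j-1}\mu^{*j}.
\end{equation}
The measure $\kappa$ dominates $\mu$ and has mass $1/(1-\beta)$.

For each $\w>0$, admissible laws produce every $z$ in the closed unit disc. Set $f^*(\w)=\max_{|z|\le1}f(\w,z)$. The map $z\mapsto z/(1-\beta z)$ sends that disc to a disc with real center and radius $1/(1-\beta^2)$, so
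\begin{equation}\label{fstar}
f^*(\w)=(1-\beta^2)^{-1}+O(\w).
\end{equation}
A law guarantees a fraction $\rho\ge0$ exactly when
\begin{equation}\label{crit}
f(\w,\tilde\mu(\w))\ge\rho f^*(\w)\quad\text{for all }\w\in[\w_1,\Omega].
\end{equation}
Necessity follows by testing rhythms. Sufficiency follows by integration, since $E^*(S)\le q\Gamma m\int\w f^*\,dS$.

\subsubsection{Two extremal polynomials and the slow limit}

The next lemma solves the game with payoff $\sin(\w t)$. It uses interpolation by Fej\'er kernels, in the manner of the Beurling--Selberg majorants described by Vaaler~\cite{vaaler}.

\begin{lemma}\label{l:game}
Let $u_j=\frac{2}{\pi n}\frac{\pi-x_j}{\sin x_j}$. The numbers $u_j$ and $p_j$ are positive, and $\sum u_j=\sum p_j=\Lambda_n$. Moreover,
\begin{align*}
U(x)&:=\sum_{j=1}^nu_j\sin((2j-1)x)\le1&&\text{for all real }x,\\
\Pi(x)&:=\sum_{j=1}^np_j\sin((2j-1)x)\ge1&&\text{for }x_1\le x\le\pi-x_1 .
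\end{align*}
\end{lemma}

\begin{proof}
Positivity follows from $\pi-x_j>\sin x_j$ and $|\cos x_j|\le\cos x_1$. The two sums follow by pairing $x_j$ with $\pi-x_j$. We use the identity
\begin{equation}\label{sines}
\sum_{j=1}^n\sin((2j-1)x)=\frac{\sin^2nx}{\sin x}
\end{equation}
and the kernel
\[
\mathcal F(x)=\left(\frac{\sin nx}{2n\sin(x/2)}\right)^2=\frac1{2n}\sum_{|l|<2n}\Bigl(1-\frac{|l|}{2n}\Bigr)e^{ilx}.
\]
Its translates by the $2n$ equally spaced points $\pm x_j$ sum to one. By~\eqref{sines}, for $0<l<2n$ the sum $\sum_j\sin lx_j$ equals $1/\sin lx_1$ if $l$ is odd and $0$ if $l$ is even. Hence
\[
\sum_j\bigl[\mathcal F(x-x_j)-\mathcal F(x+x_j)\bigr]=\frac2n\sum_{l=1}^{2n-1}\Bigl(1-\frac l{2n}\Bigr)\sin lx\sum_j\sin lx_j=U(x).
\]
It follows that
\[
1-U(x)=2\sum_j\mathcal F(x+x_j)=\frac{\cos^2nx}{2n^2}\sum_j\csc^2\frac{x+x_j}2\ \ge0 .
\]

Now let $0<x<\pi$. The $x_j$ are the midpoints of $n$ equal subintervals of $[0,\pi]$. By convexity, the last sum is at most $\frac n\pi\int_0^\pi\csc^2\frac{x+y}2\,dy=\frac{4n}{\pi\sin x}$. Thus
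\[
1-U(x)\le\frac2{\pi n}\,\frac{\cos^2nx}{\sin x}.
\]
For $x_1<x<\pi-x_1$, applying~\eqref{sines} at $x\pm x_1$ gives
\[
\Pi(x)-U(x)=\frac{\cos^2nx}{\pi n\cos x_1}\left(\frac1{\sin(x+x_1)}+\frac1{\sin(x-x_1)}\right)=\frac2{\pi n}\,\frac{\cos^2nx\,\sin x}{\sin^2x-\sin^2x_1}.
\]
This is at least the preceding bound on $1-U(x)$, so $\Pi(x)\ge1$. The endpoints follow by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:slow}]
For small $\Omega$, Equations~\eqref{f0} and~\eqref{fstar} give $f/f^*=(1-\beta^2)f_0+O(\Omega)$ on the band, uniformly in $z$ and $n$. For any law $\mu$, Equation~\eqref{kappa} and Lemma~\ref{l:game} give
\[
\sum_ju_j\,f_0\bigl(\tilde\mu((2j-1)\w_1)\bigr)=\int U(\w_1t)\,\kappa(dt)\le\frac1{1-\beta}.
\]
At one of these $n$ frequencies, $(1-\beta^2)f_0\le(1+\beta)/\Lambda_n$. This proves the upper bound.

For the stated law with $\ell=0$, we have $\Im\tilde\mu(\w)=\Pi(x_1\w/\w_1)/\Lambda_n\ge1/\Lambda_n$ on the band. Hence $f_0\ge(1+\beta)^{-2}/\Lambda_n$. Adding $\ell$ to every delay changes $\tilde\mu$ by at most $\ell\Omega$, and $f_0$ is Lipschitz. This proves the lower bound.
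\end{proof}

For a fixed delay $d$, $\beta=0$ and $K\ge3$, positivity of $\sin\w d$ on the band forces $\Omega d<\pi$. The minimum is then at an endpoint, and is largest for $d=\pi/(\w_1+\Omega)$. This gives the value $\sin(\pi/(K+1))$ quoted in \emph{Results}.

\begin{proof}[Proof of Corollary~\ref{c:eq}]
As $\zeta\to0$, $D$ tends to a product of mean rates that does not depend on $\mu$ or $S$. By~\eqref{equil}, $(J_{ba}-J_0)/\zeta$ therefore tends to a fixed positive multiple of $P-D$, evaluated in state $S$ at the limiting matrix. The same holds with stimulation, where $(P-D)^\dag=E+(P-D)$. In each unstimulated term~\eqref{pd}, $\Im[\bar k\Sigma_{ba}]=O(\w)$. Up to a positive constant, the limiting shift thus has the form~\eqref{f} with $f$ replaced by $f_0+O(\w)$. The proof of Theorem~\ref{t:slow} used nothing more.
\end{proof}

\subsubsection{Wide bands}

Hedging uniformly over logarithmic scales is familiar from online search~\cite{elyaniv}. To obtain the sharp constant, we arrange that the whole cascade $\kappa$ is spread in this way, and recover $\mu$ from it. We use the following fact~\cite[Theorem 7.3]{ssv}: a nonzero function is a Stieltjes function if and only if its reciprocal is a complete Bernstein function. The latter form a convex cone containing the positive constants.

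\begin{proof}[Proof of Theorem~\ref{t:log}]
\emph{Upper bounds.} Shrinking the band cannot decrease $V$. Apply Theorem~\ref{t:slow} to $[\w_1,(2n-1)\w_1]$ with $n=\lfloor K/\ln^2K\rfloor$. The error is $O(1/\ln^2K)$ and $\Lambda_n\sim\frac2\pi\ln K$, which gives the bound on $V$.

Next fix $\w_2\le\Omega$ so small that $f(\w,-i)<0$ and $f^*(\w)\ge\frac12$ on $(0,\w_2]$. A fixed delay $d$ satisfying~\eqref{crit} must have $e^{i\w d}\ne-i$ on $[\w_1,\w_2]$. Hence $d\le2\pi/(\w_2-\w_1)$, and so $f(\w_1,e^{i\w_1d})=O(\w_1)=O(1/K)$.

\emph{Safety.} Let $f_1=\Im z+\w R_1(\w,z)$ be the real-linear part of $f$ at $z=0$. It is obtained by setting $\Delta=1$ in~\eqref{f}. Safety means that some admissible law $\mu_2$ with finite mean has $f_1(\w,\tilde\mu_2(\w))\ge c_1\w$ on $(0,\Omega]$, with $c_1>0$. Let $|R_1|\le C_1$ for $|z|\le1$. The fixed delay $d=\max(\ell,2C_1+2)$ gives $f_1\ge\w d/2-C_1\w\ge\w$ for $\w\le1/d$. Thus small $\Omega$ is safe.

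\emph{Construction.} Let $\Omega$ be safe, with $\mu_2$ as above. Put
\[
r_0=\frac{\w_1}{\ln K},\qquad M=\ln\frac\Omega{r_0}\sim\ln K,\qquad H(s)=\frac1M\int_{r_0}^\Omega\frac{dr}{r+s}.
\]
Since $H$ is a Stieltjes function, so is $H/(1-\beta+\beta H)$, by the fact above. This function is therefore completely monotone, and it equals one at $s=0$. By Bernstein's theorem it is the Laplace transform of a probability law $\mu_1$ on $[0,\infty)$.

Write $z_1=\tilde\mu_1(\w)$ and $z_2=\tilde\mu_2(\w)$. Then $z_1/(1-\beta z_1)=H(-i\w)/(1-\beta)$. Hence $\Im z_1\ge0$, and on the band
\begin{equation}\label{z1}
f_0(z_1)=\frac{\arctan(\Omega/\w)-\arctan(r_0/\w)}{(1-\beta)M}\ge\frac{\pi/2-1/\ln K-\w/\Omega}{(1-\beta)M}.
\end{equation}
Since $\Re H(-i\w)\ge0$, we also have $(1-\beta)|z_1|\le|H(-i\w)|\le M^{-1}\operatorname{arsinh}(\Omega/\w)$.

Use $\mu_2$ with probability $\theta=M^{-1/2}$, and otherwise use $\mu_1$ shifted by $\ell$. This law is admissible, with transform $z=(1-\theta)e^{i\w\ell}z_1+\theta z_2$. The finite mean of $\mu_2$ gives $\Im z_2=O(\w)$. The estimates below are uniform in $\w$ on the stated ranges.

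If $\w_1\le\w\le\Omega/M^2$, then $z-z_1=O(\theta)$ and $\Im z\ge(1-\theta)\Im z_1-O(\w)$. By~\eqref{f0} and~\eqref{z1},
\[
f(\w,z)\ge(1-O(\theta))f_0(z_1)-O(M^{-2})\ge\frac{\pi/2-o(1)}{(1-\beta)M}.
\]
If $\Omega/M^2\le\w\le\Omega$, then $|z_1|=O(\ln M/M)=o(\theta)$ and $|z|=O(\theta)$. Consequently
\[
\Im z=(1-\theta)\Im z_1+\theta\Im z_2+o(\theta\w),\qquad R(\w,z)=\theta R_1(\w,z_2)+o(\theta).
\]
Using~\eqref{z1} and $\w/M=o(\theta\w)$, we obtain for large $K$
\[
f(\w,z)=(1+O(\theta))f_0(z_1)+\theta f_1(\w,z_2)+o(\theta\w)\ge\frac{\pi/2-o(1)}{(1-\beta)M}+\frac{c_1\theta\w}2 .
\]
By~\eqref{fstar}, condition~\eqref{crit} holds on both ranges with $\rho=(1+\beta)(\pi/2-o(1))/M$. The extra term $\rho\,O(\w)$ is $O(M^{-3})$ on the first range and $o(\theta\w)$ on the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
For a Gaussian covariance, $\int\w\sin(\w t)\,dS=t\sigma^{-2}e^{-t^2/2\sigma^2}$ and $\int\w^2dS=\sigma^{-2}$. Put $\Theta(x)=xe^{(1-x^2)/2}$, whose maximum is $\Theta(1)=1$. Equations~\eqref{f}--\eqref{kappa} give
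\[
\frac{\sigma\sqrt e}{q\Gamma m}\,E=\int\Theta(t/\sigma)\,\kappa(dt)+O(1/\sigma_1).
\]
The error is $o(1/\ln K)$. The supremum of the integral over admissible laws lies between $1$ and $1/(1-\beta)$.

We have $\int_0^\infty\Theta(x)\,dx/x=\sqrt{\pi e/2}$. Averaging over $\sigma$ with density $1/(\sigma\ln K)$ shows that, for some $\sigma$, the integral is at most $\sqrt{\pi e/2}/((1-\beta)\ln K)$. Conversely, take $\mu$ with density proportional to $1/t$ on $[\sigma_1/\ln K,\,K\sigma_1\ln K]$, which is eventually admissible. Since $\kappa\ge\mu$, the integral is then at least $(\sqrt{\pi e/2}-o(1))/\ln K$ for every $\sigma$.
\end{proof}

\subsubsection{The matched law}

\begin{proof}[Proof of Theorem~\ref{t:match}]
The matched law has transform $z=e^{i\w d_0}(1-i\w\tau_+)^{-2}$. Put $x=\w\tau_0$, so that $\w\tau_-=4x$. By~\eqref{k}, $\bar kz$ is a positive multiple of
\[
(1-ix)(1+4ix)^2=1-8x^2+i(7x+16x^3),
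\]
whose argument is $\psi=2\arctan4x-\arctan x$. Thus $f$ is a continuous positive multiple of $\Im[e^{i\psi}X]$, where
\[
X=G_{bb}\Sigma_{aa}+\Sigma_{ba}\bar G_{ab}\,\Delta\,\bar z/z .
\]
We show that $\Im[e^{i\psi}X]$ is positive for $\w>0$, and at least a positive multiple of $\w$ near zero. The argument also applies with $\Delta=1$, which proves safety.

\emph{No return path.} Here $G_{ab}=0$, and no loop from $b$ passes through $a$. So $G_{bb}=1/(1-g)$, with
\[
g=J_{bb}\tilde\epsilon+\frac{J_{bc}J_{cb}\,\tilde\epsilon^{\,2}}{1-J_{cc}\tilde\epsilon},\qquad\tilde\epsilon=\frac{e^{i\w d^a}}{1-i\w\tau}.
\]
Stability gives $|g|\le g(0)|\tilde\epsilon|<|\tilde\epsilon|$. As $\tau>\tau_0$, the argument $\chi$ of $X$ satisfies
\[
|\chi|\le\arcsin|g|<\frac\pi2-\arctan\w\tau<\frac\pi2-\arctan x .
\]
If $4x\le1$, then $0<\arg\tilde\epsilon\le8/17<\pi/4$. Both terms of $g$ then have nonnegative imaginary part, so $\chi\in[0,\pi/2)$, while $\psi\in(0,\pi/2)$. If $4x>1$, then
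\[
0<2\arctan4x-\frac\pi2<\psi+\chi<\frac\pi2+2\arctan\frac{3x}{1+4x^2}\le\frac\pi2+2\arctan\frac34<\pi .
\]
In both cases $\sin(\psi+\chi)>0$. As $\w\to0$ we have $\psi\sim7x$ and $0\le\chi\to0$, which gives the linear bound.

\emph{Small weights.} The entries of $J^j$ are at most $0.05\,(0.15)^{j-1}$, and $|\tilde\epsilon'|\le8$. Summing the Neumann series gives the entrywise bounds
\[
|G-I|\le0.06,\qquad|G'|\le0.56,\qquad|\Sigma-I|\le0.14,\qquad|\Sigma'|\le1.33 .
\]
Also $|z'|\le18$, $|(\bar z/z)'|\le36$, $|\Delta|\le1.06$ and $|\Delta'|\le1.64$. These bounds and the product rule give $|X-1|<0.22$ and $|X'|<3$. Since $X(0)$ is real, $\Re X\ge\frac34$ and $|\Im X|\le3\w\le x$. Therefore
\[
\Im\bigl[(1-ix)(1+4ix)^2X\bigr]\ge\tfrac34(7x+16x^3)-(1+8x^2)x\ge4x.\qedhere
\]
\end{proof}

\subsubsection{Devices that respond too late}

The first proof uses a band-limited, eventually positive function from the extremal problems of Logan~\cite{logan}.

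\begin{proof}[Proof of Theorem~\ref{t:late}(i)]
By~\eqref{k},
\[
\bar k=e^{-i\w d_0}\,\frac{1-i\w\tau_0}{(1+\w^2\tau_+^2)^2}\,Z^2,\qquad Z=\frac{1-i\w\tau_+}{1-i\w\tau_-}=\frac12+\frac1{2(1-i\w\tau_-)}.
\]
Here $Z$ is the transform of a probability law on $[0,\infty)$. So $e^{-i\w d_0}Z^2G_{bb}\tilde\mu$ is the transform of a positive measure $\kappa_1$ on $[L,\infty)$, with mass $G_{bb}(0)$. Up to a positive continuous factor independent of $\mu$, the function $f(\w,\tilde\mu(\w))$ equals
\[
\mathcal I(\w)=\int(\sin\w s-\tau_0\w\cos\w s)\,\kappa_1(ds).
\]
Let $\Omega_1=3\pi/L$, $v(\w)=\sin^3(\w L/3)/\w$ and $F(s)=\int_0^{\Omega_1}v(\w)\sin\w s\,d\w$. With $t=3s/L$, direct integration gives
\[
F'(s)=\frac{18}L\,\frac{1+\cos\pi t}{(t^2-1)(t^2-9)}.
\]
This is positive for almost every $s>L$. Since $F(s)\to0$ at infinity, $F<0$ on $[L,\infty)$. Hence
\begin{equation}\label{neg}
\int_0^{\Omega_1}v\,\mathcal I\,d\w=\int(F-\tau_0F')\,d\kappa_1<0,
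\end{equation}
and $\mathcal I$ is negative somewhere in $(0,\Omega_1)$.

The function $f^*=\Sigma_{aa}|kG_{bb}|/\Gamma$ is continuous and positive. If $\Omega\ge\Omega_1$, condition~\eqref{crit} therefore implies $\mathcal I\ge c_2\rho$ on $[\w_1,\Omega_1]$, with $c_2>0$ independent of $\mu$ and $K$. Also $|\mathcal I|\le G_{bb}(0)(1+\tau_0\w)$. By~\eqref{neg},
\[
c_2\rho\int_{\w_1}^{\Omega_1}v\,d\w\le\int_0^{\w_1}v\,|\mathcal I|\,d\w=O(\w_1^3).\qedhere
\]
\end{proof}

For part (ii), we append to the input a brief fluctuation whose STDP trace ends before the device can react to it.

\begin{proof}[Proof of Theorem~\ref{t:late}(ii)]
Assume that the efficacy is nonnegative for all sufficiently small smooth periodic modulations. We show that $\Psi$ is constant.

\emph{Step 1: localization.} Define the differential operators
\[
\mathcal P=(1+\tau_+\partial)^2(1-\tau_-\partial)^2,\qquad\mathcal Q=-m\,\partial\,(1-\tau_0\partial).
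\]
For $\phi\in C_c^\infty(\mathbb R)$, Equation~\eqref{k} gives $(w*\mathcal P\phi)(t+d_0)=\mathcal Q\phi(t)$. Put
\[
Y[\phi](t)=\Bigl(G_{bb}*\bigl(\Psi[\lambda_0+\mathcal P\phi]-\Psi[\lambda_0]\bigr)\Bigr)(t+d_0).
\]
This depends only on the restriction of $\phi$ to $(-\infty,t-L]$.

Both $G_{aa}$ and $G_{bb}$ have convolution inverses that are finite signed measures, namely the identity minus the sum over first-return loops. Thus every small smooth periodic perturbation of $\lambda_a$ is produced by a small periodic modulation of its command. As $\beta=0$, stimulation leaves $\lambda_a$ unchanged, and the efficacy is the time average of $(G_{bb}*\Psi[\lambda_a])(w*\lambda_a)$.

Repeat $\mathcal P\phi$ periodically, multiply the efficacy by the period, and let the period tend to infinity. Fading memory, dominated convergence and $\int\mathcal Q\phi=0$ give
\begin{equation}\label{passive}
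\int Y[\phi]\,\mathcal Q\phi\,dt\ge0\quad\text{whenever $\sup|\mathcal P\phi|$ is small enough.}
\end{equation}

\emph{Step 2: analyticity.} Fix $\phi$, put $x=\mathcal P\phi$, and let $n_r$ be the number of recorded neurons. Then $\Psi[\lambda_0+\zeta x](t)$ is the baseline expectation of the stimulation intensity times the Poisson likelihood ratio
\[
\exp\Bigl(-\zeta n_r\int_{-\infty}^{t-\ell}x\Bigr)\prod_{t_i<t-\ell}\bigl(1+\zeta x(t_i)/\lambda_0\bigr),
\]
where $t_i$ runs over the recorded spikes. For complex $\zeta$, this ratio has mean squared modulus at most $\exp(|\zeta|^2n_r\int x^2/\lambda_0)$. By Cauchy--Schwarz and Morera's theorem, the expectation is entire in $\zeta$, and is bounded uniformly in $t$ on bounded sets of $\zeta$. So $Y[\zeta\phi]=\sum_{j\ge1}\zeta^jY_j$, uniformly in $t$. Each $Y_j$ is bounded and vanishes in the far past.

\emph{Step 3: the probe.} Suppose $Y_j$ is the first coefficient that is not zero almost everywhere. Fix $t_0$. Take a smooth cutoff $\xi$ equal to $1$ up to $t_0-L$ and to $0$ from $t_0$ on, and any $\phi_1\in C_c^\infty(t_0-L,t_0)$. The function $\phi_2=\zeta\xi\phi+\zeta'\phi_1$ agrees with $\zeta\phi$ up to $t_0-L$. Hence $Y[\phi_2]=Y[\zeta\phi]$ up to $t_0$, and in particular on the support of $\phi_2$.

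Apply~\eqref{passive} to $\phi_2$, divide by $\zeta^j$ and let $\zeta\downarrow0$. This gives $\zeta'\int Y_j\,\mathcal Q\phi_1\ge0$ for small $\zeta'$ of either sign, so the integral vanishes. Since $t_0$ and $\phi_1$ are arbitrary, $\partial(1+\tau_0\partial)Y_j=0$ on $\mathbb R$ in the sense of distributions. Thus $Y_j$ is a linear combination of $1$ and $e^{-t/\tau_0}$. It vanishes in the far past, so it is zero, a contradiction.

\emph{Step 4: conclusion.} All $Y_j$ vanish. Inverting $G_{bb}$ gives $\Psi[\lambda_0+\zeta\mathcal P\phi](t)=\Psi[\lambda_0]$ for each small real $\zeta$ and almost every $t$. Fading memory makes the left side continuous in $t$, so equality holds for every $t$. The entire function in Step 2 is therefore constant.

Let $\lambda$ be smooth, bounded, positive and equal to $\lambda_0$ in the far past. Solve $\mathcal P\phi=\lambda-\lambda_0$ with $\phi=0$ in the far past, and cut $\phi$ off smoothly after time $0$. Taking $\zeta=1$ gives $\Psi[\lambda](0)=\Psi[\lambda_0]$. Every bounded, continuous, positive history is a bounded, locally uniform limit of such functions. By fading memory, $\Psi$ is constant.
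\end{proof}

\begin{thebibliography}{99}\small
\bibitem{jackson} A. Jackson, J. Mavoori and E. E. Fetz, Long-term motor cortex plasticity induced by an electronic neural implant, Nature 444, 56 (2006).
\bibitem{lajoie} G. Lajoie, N. I. Krouchev, J. F. Kalaska, A. L. Fairhall and E. E. Fetz, Correlation-based model of artificially induced plasticity in motor cortex by a bidirectional brain-computer interface, PLoS Comput. Biol. 13, e1005343 (2017). Parameters are taken from arXiv:1609.00762.
\bibitem{kempter} R. Kempter, W. Gerstner and J. L. van Hemmen, Hebbian learning and spiking neurons, Phys. Rev. E 59, 4498 (1999).
\bibitem{gilson} M. Gilson, A. Burkitt and J. L. van Hemmen, STDP in recurrent neuronal networks, Front. Comput. Neurosci. 4, 23 (2010).
\bibitem{burak} N. Ravid Tannenbaum and Y. Burak, Shaping neural circuits by high order synaptic interactions, arXiv:1605.03005 (2016).
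\bibitem{kerr} R. R. Kerr, A. N. Burkitt, D. A. Thomas, M. Gilson and D. B. Grayden, Delay selection by spike-timing-dependent plasticity in recurrent networks of spiking neurons receiving oscillatory inputs, PLoS Comput. Biol. 9, e1002897 (2013).
\bibitem{luz} Y. Luz and M. Shamir, Oscillations via spike-timing dependent plasticity in a feed-forward model, PLoS Comput. Biol. 12, e1004878 (2016).
\bibitem{nishimura} Y. Nishimura, S. I. Perlmutter, R. W. Eaton and E. E. Fetz, Spike-timing-dependent plasticity in primate corticospinal connections induced during free behavior, Neuron 80, 1301 (2013).
\bibitem{zanos} S. Zanos, I. Rembado, D. Chen and E. E. Fetz, Phase-locked stimulation during cortical beta oscillations produces bidirectional synaptic plasticity in awake monkeys, Curr. Biol. 28, 2515 (2018).
\bibitem{shupe} L. Shupe and E. E. Fetz, An integrate-and-fire spiking neural network model simulating artificially induced cortical plasticity, eNeuro 8, ENEURO.0333-20.2021 (2021).
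\bibitem{madadi} M. Madadi Asl, A. Valizadeh and P. A. Tass, Decoupling of interacting neuronal populations by time-shifted stimulation through spike-timing-dependent plasticity, PLoS Comput. Biol. 19, e1010853 (2023).
\bibitem{kromer} J. A. Kromer and P. A. Tass, Long-lasting desynchronization by decoupling stimulation, Phys. Rev. Research 2, 033101 (2020).
\bibitem{rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed. (Wiley, 1990).
\bibitem{murthy} V. N. Murthy and E. E. Fetz, Coherent 25- to 35-Hz oscillations in the sensorimotor cortex of awake behaving monkeys, Proc. Natl. Acad. Sci. USA 89, 5670 (1992).
\bibitem{boyd} S. Boyd and L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32, 1150 (1985).
\bibitem{vaaler} J. D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. 12, 183 (1985).
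\bibitem{elyaniv} R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, Optimal search and one-way trading online algorithms, Algorithmica 30, 101 (2001).
\bibitem{ssv} R. L. Schilling, R. Song and Z. Vondra\v cek, \emph{Bernstein Functions}, 2nd ed. (De Gruyter, 2012).
\bibitem{logan} B. F. Logan, Extremal problems for positive-definite bandlimited functions. I. Eventually positive functions with zero integral, SIAM J. Math. Anal. 14, 249 (1983).
\end{thebibliography}

\end{document}
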